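\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\mat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}

\begin{document}
\begin{frontmatter}
\title{Galois theory of the spectral density of equitable core-periphery graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regular core with a periphery of leaves is one of the few equitable ensembles whose spectral density is known in closed form. We determine which other cores allow such a formula. Take any connected equitable core, attach $k_a$ leaves to each node of block $a$, and let $n$ be the number of sets of edge types in which no node has degree one. For all $(k_a)$ outside an algebraic hypersurface depending on the core, the Stieltjes transform of the spectral density has degree $n$ and Galois group $S_n$. Thus the density is expressible by radicals for every periphery if $n\le4$, and for no generic periphery if $n\ge5$. We obtain a similar generic classification for two-block families without added leaves, and an explicit core-periphery ensemble with group $S_5$. Finally, with no genericity assumption, the Kesten--McKay laws are the only equitable laws that are supported on one interval and have a quadratic Stieltjes transform.
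\end{abstract}
\end{frontmatter}

\section*{Introduction}
Explicit spectral laws are the standard against which the spectra of large networks are read. For sparse graphs the basic example is the Kesten--McKay law \cite{kesten,mckay}. Equitable ensembles add a block structure to random regular graphs, and their spectral density is determined by finitely many cavity equations \cite{newman,barucca17,crawford}. Barucca \cite{barucca} solved these equations for a regular core with a periphery of leaves. Formulas in radicals are also known for some regular graphs with short cycles \cite{bolle}. It is natural to ask whether more structured cores have closed forms that have yet to be found.

The same equations describe periodic Jacobi matrices on trees, where the resolvent is known to be algebraic \cite{aomoto,abs}. The closest recent work is Watanabe's study of their spectral curve, antibound poles and fixed points \cite{watanabe}. Whether an algebraic function is expressible by radicals depends on its Galois group. To our knowledge this group has not been determined for unweighted equitable graphs.

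Here we compute it for every connected core and a generic periphery of leaves. It is the full symmetric group on the sets of edge types in which no node has degree one (Theorems \ref{thm:sym} and \ref{thm:cp}). These sets are the generalized loops of \cite{chertkov}, together with the empty set. Counting the solutions of the cavity equations is elementary, and we claim no priority for it. The main work is to exclude every hidden symmetry among them while the core and its unit weights stay fixed. We also settle the generic two-block problem (Theorem \ref{thm:two}), and show that any ensemble with a one-interval spectrum and a quadratic Stieltjes transform is regular (Theorem \ref{thm:km}).

Section \ref{sec:graphs} defines the ensembles. Section \ref{sec:cavity} describes all branches of the cavity equations, and Section \ref{sec:galois} computes their Galois group. Section \ref{sec:cp} derives the results on spectral densities, and Section \ref{sec:con} discusses what remains open.

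\section{Equitable graphs and their peripheries}\label{sec:graphs}
An equitable ensemble is specified by a matrix $\mathbf c$ of non-negative integers and block fractions $\pi_a>0$ with $\pi_ac_{ab}=\pi_bc_{ba}$. Each node of block $a$ has $c_{ab}$ neighbors in block $b$. We always assume that $\mathbf c$ is connected, that is, irreducible. Large random graphs of the ensemble converge locally to the tree with the same rule. Their spectral measures converge to the measure with Stieltjes transform
\[
g(z)=\sum_a\pi_aG_a(z),
\]
where $G_a$ is the diagonal entry of $(z-A)^{-1}$ at a node of block $a$ of that tree \cite{newman,crawford}. We write $\rho$ for the density of the continuous part.

A \emph{type} is a pair $e=\{a,b\}$ with $c_{ab}>0$. It is a \emph{loop} if $a=b$. Put $c_{ae}=c_{ab}$ and let $E$ be the set of types. For $S\subseteq E$ set
\[
d_S(a)=\sum_{e\in S,\ e\ni a}c_{ae},\qquad d_a=d_E(a).
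\]
Call $S$ \emph{admissible} if $d_S(a)\ne1$ for all $a$. Let $\Omega$ be the collection of admissible sets and $n=n(\mathbf c)=|\Omega|$. For example, $n=2^{|E|}$ if no entry of $\mathbf c$ equals $1$.

For a vector $k=(k_a)$ of non-negative integers, let $\mathbf c[k]$ be the ensemble obtained by attaching $k_a$ leaves to every node of block $a$. It has the same $\Omega$ as $\mathbf c$. The ensemble of \cite{barucca} is the case of a one-block core.

The proofs need a slightly larger class. A \emph{pattern} is a connected multigraph of blocks and types, with positive integers $c_{ae}$ such that
\begin{equation}\label{eq:rev}
\pi_ac_{ae}=\pi_bc_{be}\qquad\text{when $e$ joins $a$ and $b$}.
\end{equation}
Edges of type $e$ have weight $\sqrt{w_e}$. A type is either \emph{plain}, with $w_e=1$, or \emph{free}, with $w_e$ an independent variable. No two plain types have the same ends. The tree and the set $\Omega$ are defined as before.

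\section{Branches of the cavity equations}\label{sec:cavity}
Replace $z$ by a separate variable $y_a$ on each block. The cavity equations \cite{newman,barucca} become
\[
\frac1{\Delta_a^{(e)}}=y_a-\sum_{f\ni a}(c_{af}-\delta_{ef})\,w_f\Delta^{(f)}_{b(f)},
\]
where $b(f)$ is the other end of $f$. The same expression without $\delta_{ef}$ is $1/G_a$. For $e$ with ends $a,b$, define $\phi_e$ by $\phi_e/(1+\phi_e)=w_e\Delta_a^{(e)}\Delta_b^{(e)}$. Then $\Delta_a^{(e)}=G_a/(1+\phi_e)$, and the equations take a form due to Aomoto \cite{aomoto} (see also \cite{gvk}):
\begin{equation}\label{eq:G}
\phi_e(1+\phi_e)=w_eG_aG_b,\qquad y_aG_a=L_a:=1+\sum_{e\ni a}c_{ae}\phi_e.
\end{equation}
Conversely, a solution of \eqref{eq:G} with all $G_a\neq0$ solves the cavity equations. Eliminating $G$ gives
\begin{equation}\label{eq:phi}
\phi_e(1+\phi_e)=t_eL_aL_b,\qquad t_e=\frac{w_e}{y_ay_b}.
\end{equation}

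At $t=0$ these quadrics have $2^{|E|}$ simple solutions and none at infinity, so the same holds for small $t$. Let $\phi^S$ be the branch whose value at $t=0$ is $-1$ on $S$ and $0$ off $S$. It is a power series in $t$, and its coefficients are integer polynomials in the $c_{ae}$. The resolvent of the tree is the branch $\phi^\emptyset$.

On $\phi^S$ we have $L_a=1-d_S(a)$ at $t=0$. If $d_S(a)=1$, hold the $\phi_e$ with $e\ni a$ at their initial values. Then $L_a=0$ and their equations hold, while the other equations can be solved by the implicit function theorem. By uniqueness $L_a\equiv0$ on $\phi^S$. Thus $\Omega$ labels exactly the branches on which no $L_a$ vanishes identically.

Let $\cG\le\operatorname{Sym}(\Omega)$ be the monodromy group of these branches as $y$ and the free weights $w$ vary. It is their Galois group over $\C(y,w)$ \cite{harris}. The branches are series in the $1/y_a$ with coefficients in $\Q(w)$, so they generate a regular extension of $\Q(w)$. Hence $\cG$ is also their Galois group over $K(y)$ for every field of constants $K\supseteq\Q(w)$. The same remark applies on the line $y_a=z$.

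Call $F\subseteq E$ a \emph{face} if some rescaling of $y$ and $w$ by powers of $\varepsilon$ fixes $t_e$ for $e\in F$ and sends every other $t_e$ to $0$ as $\varepsilon\to0$. Intersections of faces are faces, and free types may be added to or removed from a face at will. The following sets are faces:
\begin{itemize}
\item[(i)] the plain types with both ends in a given set of blocks (send the other $y_a$ to infinity);
\item[(ii)] a single plain type joining $u\ne v$, if $v$ has no plain loop (use $y_u/\varepsilon$, $\varepsilon y_v$, and $y_a/\varepsilon^2$ elsewhere).
\end{itemize}
The \emph{face system} is \eqref{eq:phi} with $t_e=0$ for $e\notin F$. Let $\cG_F$ be its monodromy group on $\Omega$.

\begin{lemma}\label{lem:face}
We have $\cG_F\le\cG$. Two admissible sets lie in one orbit of $\cG_F$ if and only if they agree outside $F$. In particular $\cG=\cG_E$ is transitive.
\end{lemma}
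\begin{proof}
Take a closed path along which the face system has $2^{|E|}$ simple solutions. After rescaling it with small $\varepsilon$, the full system has nearby solutions, which undergo the same permutation. Thus $\cG_F\le\cG$.

In the face system the $\phi_e$ with $e\notin F$ are constant. Fix their values. The admissible solutions then form the generic fiber of the map $y_a=L_a/G_a$ on the variety
\begin{equation}\label{eq:Z}
(1+2\phi_e)^2=1+4w_eG_aG_b\quad(e\in F),\qquad G_a\ne0.
\end{equation}
The right sides are non-constant, squarefree and pairwise coprime polynomials in $(G,w)$. So the variety is irreducible, and monodromy is transitive on the fiber.
\end{proof}

The next lemma connects these groups to the spectral density.

\begin{lemma}\label{lem:rad}
For any equitable ensemble, put $y_a=z$, and let $O\subseteq\Omega$ be the orbit of $\emptyset$ under monodromy in $z$. Then $\C(z,g)=\C(z,\phi^\emptyset)$. Thus $g$ has degree $|O|$, and its Galois group is the monodromy group on $O$. If $|O|\le4$, then $g$ and $\rho$ are expressible by radicals over $\C(z)$. If $|O|\ge5$ and the group contains $\operatorname{Alt}(O)$, then $g$ is not, and neither is $\rho$ on any interval where it is positive.
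\end{lemma}
\begin{proof}
On the branch $S$ we have $zg\to1-\sum_a\pi_ad_S(a)$ as $z\to\infty$. This limit is $1$ only for $S=\emptyset$. So $g$ and $\phi^\emptyset$ have the same stabilizer and generate the same field. By Stieltjes inversion, $2\pi i\rho$ is locally a difference $g^S-g^{S'}$ with $S,S'\in O$. This gives the claim for $|O|\le4$.

For $|O|\ge5$ the group $\operatorname{Alt}(O)$ is perfect, so it fixes every element of the splitting field that is expressible by radicals. It moves $g$. It also contains an element exchanging $S$ and $S'$, so it moves any non-zero $g^S-g^{S'}$.
\end{proof}

As an example, let $\mathbf c=\mat r112$ with $r\ge2$, so that $n=5$. Let $\mu$ be the cavity variance on the first loop, and $Q=(r-1)\mu^2-z\mu+1$. The other three variances are $-Q/\mu$, $(zQ+\mu)/(2Q)$ and $1/(z-r\mu)$, and the remaining equation is
\begin{equation}\label{eq:quintic}
(z-r\mu)\bigl((4-z^2)Q^2+\mu^2\bigr)+2Q(zQ+\mu)=0.
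\end{equation}
Since $\mu$ determines the branch, the five admissible branches give the five roots.

\section{Galois theory of the cavity equations}\label{sec:galois}
\begin{theorem}\label{thm:sym}
For every pattern, with the $y_a$ independent variables, $\cG=\operatorname{Sym}(\Omega)$.
\end{theorem}

We first remove the blocks of small degree. We then find transpositions that move the branch $E$, and finally show that transpositions connect all of $\Omega$.

\begin{lemma}\label{lem:red}
It suffices to prove Theorem \ref{thm:sym} when $|E|\ge2$ and all $d_a\ge3$.
\end{lemma}
\begin{proof}
Write $R$ for the resolvent of the tree. On an edge $ij$ of type $e$ we have $\phi_e=\sqrt{w_e}R_{ij}$, and $R_{il}=R_{ij}R_{jl}/R_{jj}$ if $j$ lies between $i$ and $l$. So $\phi^\emptyset$ generates the same field as all entries of $R$. By Lemma \ref{lem:face}, this field determines the permutation group $\cG$.

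Suppose there are at least two blocks and $d_x\le2$. The nodes of block $x$ induce isolated nodes or isolated edges. Eliminate them by a Schur complement, and move $y_x$ into the field of constants. The field of entries is unchanged, and the other $y_a$ are translated by constants.

If $d_x=2$, the elimination also creates a type joining the two neighbors of each eliminated component. Its multiplicities are inherited from the deleted types, and they add if two deleted types led to the same block. Condition \eqref{eq:rev} is preserved. The new weight is a non-constant function of $y_x$, so the new type is free.

We end either with all $d_a\geq3$ or with one block of degree at most two. In the latter case, and also if $|E|=1$, we have $n\le2$ and transitivity suffices.
\end{proof}

Assume these conditions from now on. Then $E\in\Omega$. Call $e$ \emph{removable} if $E\setminus\{e\}\in\Omega$.

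\begin{lemma}\label{lem:trans}
If $e$ is removable and $\{e\}$ is a face, then $\cG$ contains the transposition of $E$ and $E\setminus\{e\}$.
\end{lemma}
\begin{proof}
Let $u,v$ be the ends of $e$, possibly equal. In the face system the branches form pairs $\{T,T\cup\{e\}\}$ with $T\subseteq T_0:=E\setminus\{e\}$. On such a pair $\phi=\phi_e$ solves
\begin{equation}\label{eq:quad}
\lambda\phi(1+\phi)=(\alpha_T+\phi)(\beta_T+\phi),
\end{equation}
where
\[
\lambda=\frac1{c_{ue}c_{ve}t_e},\qquad \alpha_T=\frac{1-d_T(u)}{c_{ue}},\qquad \beta_T=\frac{1-d_T(v)}{c_{ve}}.
\]
The discriminant vanishes at
\begin{equation}\label{eq:disc}
\lambda=\alpha+\beta-2\alpha\beta\pm2\sqrt{\alpha\beta(1-\alpha)(1-\beta)}.
\end{equation}

\emph{Choice of a branch point.} We have $\alpha_{T_0}\le\alpha_T\le1$. Either $\alpha_{T_0}<0$, or $e$ is the only type at $u$ and $\alpha_T=1/c_{ue}\le1/3$ for all $T$. The same holds for $\beta$. Since $|E|\ge2$, we may assume $\beta_{T_0}<0$.

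If $\alpha_{T_0}<0$, let $\lambda_0<0$ be the smaller value of \eqref{eq:disc} for $T_0$. For $\alpha,\beta\le0$ the smaller value is strictly decreasing in $|\alpha|$ and in $|\beta|$. If $\alpha$ or $\beta$ lies in $(0,1]$, every real value of \eqref{eq:disc} is non-negative. If instead $\alpha_{T_0}>0$, let $\lambda_0$ be either value for $T_0$. It is non-real, and its real part determines $\beta$.

In both cases \eqref{eq:quad} has a double root at $\lambda_0$ only if $(\alpha_T,\beta_T)=(\alpha_{T_0},\beta_{T_0})$. This means that $T$ contains all types of $T_0$ meeting $u$ or $v$. Also $\lambda_0\ne0,1$. The double root is not $0$ or $-1$, because $\alpha,\beta\notin\{0,1\}$. It is not $-1/2$, because $\alpha+\beta\ne1$.

Since $\{e\}$ is a face, we can take $\lambda$ near $\lambda_0$ while $t_f$ is arbitrarily small for all other types with both ends in $\{u,v\}$. For the remaining blocks use coordinates $\xi_x=1/y_x$ near $0$. By the implicit function theorem, each pair just described has a square-root branch point along a smooth hypersurface $D_T$, on which $y_u$ is a holomorphic function of the other parameters. All other branches stay simple. It remains to show that $D_T\ne D_{T_0}$ for admissible $T\ne T_0$. A small circuit around a generic point of $D_{T_0}$ then gives the transposition.

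\emph{The normal to $D_T$.} At the double solution we have $1+2\phi_f\ne0$ for all $f$. Hence, for fixed $w$, the $G_a$ are local coordinates on \eqref{eq:Z}. The Jacobian $J_{ab}=\partial y_a/\partial G_b$ has off-diagonal entries $\sum c_{af}w_f/(1+2\phi_f)$, summed over the types joining $a$ and $b$. By \eqref{eq:rev}, the matrix $\pi_aJ_{ab}$ is symmetric.

Let $\delta\phi$ span the kernel of the linearization of \eqref{eq:phi}, and put $\nu_a=\delta L_a/y_a$, normalized by $\nu_u=1$. Then $J\nu=0$, so $(\pi_a\nu_a)$ annihilates the image of $J$, which contains the tangent space of $D_T$. Thus $D_T$ determines $\nu$. Moreover $\nu$ is holomorphic on $D_T$, also where some $\xi_x$ vanish, and $\nu_x=0$ when $\xi_x=0$.

Order the blocks, beginning with $u,v$, so that each further block is adjacent to an earlier one. Fix such a block $x$, set $\xi=0$ on all later blocks, and let $\xi_x\to0$. Linearizing \eqref{eq:G} gives
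\[
y_x\nu_x=\sum_{f\ni x}c_{xf}w_f\,\frac{\nu_xG_{b(f)}+G_x\nu_{b(f)}}{1+2\phi_f}.
\]
Since $G_x=L_x/y_x$, it follows that
\begin{equation}\label{eq:nu}
y_x^2\nu_x\longrightarrow(1-d_T(x))\sum_{f:\ b(f)\text{ earlier}}\frac{c_{xf}w_f\,\nu_{b(f)}}{1+2\phi_f}.
\end{equation}

For $T_0$ the denominators in \eqref{eq:nu} equal $-1$. We claim that the functions $\nu_b$ for earlier $b$ are linearly independent, so that the sum is not identically zero. If $u\ne v$, then $\nu_v/\nu_u$ is close in ratio to $c_{ve}y_u/(c_{ue}y_v)$, which is not constant for fixed $y_uy_v$. This starts an induction. If the claim holds for the blocks before $x$, then \eqref{eq:nu} gives $\nu_x\not\equiv0$. As $\nu_x=0$ at $\xi_x=0$, independence extends to $x$.

Now let $x$ be the first block with $d_T(x)\ne d_{T_0}(x)$. Then $T$ contains every type of $T_0$ that meets an earlier block, so the denominators in \eqref{eq:nu} equal $-1$ for $T$ too. If $D_T=D_{T_0}$, the vectors $\nu$ agree, and \eqref{eq:nu} forces $d_T(x)=d_{T_0}(x)$. This is a contradiction.
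\end{proof}

One family of patterns needs separate treatment.

\begin{lemma}\label{lem:dumb}
For $\mathbf c=\mat r11s$ with $r,s\ge2$, we have $\cG=S_5$.
\end{lemma}
\begin{proof}
The group is transitive of prime degree, so one transposition suffices. Call the blocks $u,v$ and their loops $\ell_u,\ell_v$.

Suppose $r\ge3$. At $1/y_v=0$ and $y_u=2\sqrt{r-1}$, the pairs $\{T,T\cup\{\ell_u\}\}$ with $T=\emptyset$ and $T=\{\ell_v\}$ collide, and the branch $E$ is simple. Here $\alpha=\beta=1/r$ in \eqref{eq:quad}, so $\alpha+\beta\ne1$ and the computation of the normal applies. By \eqref{eq:nu}, $y_v^2\nu_v$ tends to $1$ for the first pair and to $1-s$ for the second. The two hypersurfaces therefore differ, which gives a transposition. The case $s\geq3$ is symmetric.

For $r=s=2$, the polynomial \eqref{eq:quintic} at $z=1$ is
\[
-(\mu-1)(2\mu^2-\mu+1)(3\mu^2-4\mu+5).
\]
Its splitting field is $\Q(\sqrt{-7},\sqrt{-11})$, so its Galois group contains a transposition. That group embeds in $\cG$ by specialization.
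\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Declare two elements of $\Omega$ equivalent if they are equal or their transposition lies in $\cG$. This is a $\cG$-invariant equivalence relation. Let $B$ be the class of $E$. We must show $B=\Omega$.

For a face $F$ let $\Omega_F=\{S\in\Omega:S\supseteq E\setminus F\}$, which is the $\cG_F$-orbit of $E$. If $\Omega_F\subseteq B$, then $\cG_F$ preserves $B$. By Lemma \ref{lem:face}, membership of an admissible set in $B$ is then unaffected by changes inside $F$.

Suppose $B\ne\Omega$. Choose a minimal face $F$ with $\Omega_F\not\subseteq B$ and a maximal $S\in\Omega_F\setminus B$. Put $R=E\setminus S\subseteq F$. An \emph{ear} is a non-empty $P\subseteq R$ with $S\cup P$ admissible. By maximality, $S\cup P\in B$. Consequently,
\begin{equation}\label{eq:ear}
\text{no ear lies in a face that is a proper subset of $F$.}
\end{equation}
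In particular every ear meets all blocks of the set $U$ of ends of types in $F$.

\emph{Step 1: $|U|\le2$.} Suppose $|U|\ge3$. Every component of $R$ is an ear, so $R$ is connected and spans $U$. Let $\Gamma$ be $R$ without its loops. For $f\in\Gamma$, call its end at $x$ \emph{terminal} if $d_S(x)>0$, or $c_{xf}\ge2$, or $x$ has a loop. Every cycle of $\Gamma$ is an ear, including a pair of parallel types. So is every path whose two ends are terminal, after adding a loop at either end if necessary. A block with no terminal end has degree at least three in $\Gamma$.

If $\Gamma$ has a cycle, then every cycle spans $U$, so $\Gamma$ is a single cycle. Otherwise $\Gamma$ is a tree in which every path between leaves spans $U$, so it is a path. In either case each block has a terminal end, and no type has two. For a path this is impossible by counting. For a cycle, each block and each type has exactly one terminal end. Each block then has multiplicity at least two toward one neighbor and multiplicity one toward the other, consistently around the cycle. By \eqref{eq:rev}, $\pi$ is strictly monotone around the cycle, which is absurd.

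\emph{Step 2: $R$ contains a removable type.} Suppose $f\in R$ is not removable. At one of its ends $x$ we have $d_x-c_{xf}=1$. So $c_{xf}\geq2$, and there is exactly one other type $f'$ at $x$, with $c_{xf'}=1$. Admissibility of $S$ gives $f'\in R$. If $f'$ is a loop, it is removable. Otherwise it can fail to be removable only at its other end $x'$, and then $c_{x'f'}\ge2$ and $\pi_{x'}<\pi_x$. Repeating this, we reach a removable type of $R$.

\emph{Step 3: the shape of $F$.} Suppose all subsets of $F$ are faces, and take a removable $f\in R$. If $R\ne\{f\}$, then $R\setminus\{f\}$ is an ear, contrary to \eqref{eq:ear}. If $R=\{f\}$, Lemma \ref{lem:trans} gives $S\in B$, again a contradiction.

By (i) and (ii), we are left with $U=\{u,v\}$ and three plain types: $e$ joining $u$ and $v$, and loops $\ell_u,\ell_v$. Since $t_e^2=t_{\ell_u}t_{\ell_v}$, a face that contains $e$ or both loops contains all three. So $F$ contains all three.

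By \eqref{eq:ear}, every ear contains $e$ or both loops. If $e\notin R$, then $R$ contains both loops and $d_S(u)>0$, so $\{\ell_u\}$ is an ear. Hence $e\in R$. Then $R\cap\{e,\ell_u,\ell_v\}$ is an ear, and therefore $F=\{e,\ell_u,\ell_v\}$.

Split $\Omega_F$ into $\mathcal A$, the sets containing $e$, and $\mathcal A'$, the others. Each part is connected by changing one loop at a time. By minimality of $F$, we get $\mathcal A\subseteq B$ and $\mathcal A'\cap B=\emptyset$.

\emph{Step 4: a monodromy that splits $\mathcal A$.} If neither loop is removable, the pattern is that of Lemma \ref{lem:dumb}. So assume that $\ell_v$ is removable, and put $c=c_{v\ell_v}$ and $\theta=1-d_v+c<0$. Consider the face system on $\Omega_F$, with parameters $\xi=1/y_u$ and $y_v$. At $\xi=0$ and generic $y_v$, we have $\phi_e=-1$ on $\mathcal A$ and $\phi_e=0$ on $\mathcal A'$. At $(\xi,y_v)=(0,c)$ there is a simple admissible solution
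\begin{equation}\label{eq:simple}
\phi_e=\phi_{\ell_u}=-1,\qquad\phi_{\ell_v}=\frac{\theta^2}{c^2-2\theta c}.
\end{equation}
It extends holomorphically to a neighborhood of that point.

Choose $\sigma\in\{0,-1\}$ so that, when $\phi_{\ell_u}=\sigma$, the value of $L_u$ is non-zero at both $\phi_e=-1$ and $\phi_e=0$. The choice $\sigma=-1$ works unless $d_u-c_{ue}=1$, in which case $\sigma=0$ works. Move $\phi_e$ from $-1$ to $0$ along a path that avoids the zero of this affine function. For a large generic constant $M$, put
\[
G_v=M,\qquad G_u=\phi_e(1+\phi_e)/M.
\]
Let $\phi_{\ell_v}$ and $\phi_{\ell_u}$ be the roots of \eqref{eq:Z} near $M$ and near $\sigma$. We obtain a path of admissible solutions with parameters
\[
\xi=G_u/L_u=O(1/M),\qquad y_v=L_v/M=c+O(1/M).
\]
At both endpoints $\xi=0$ and $y_v$ is generic. Perturb the path to avoid the discriminant, and join its endpoints to the base point within $\xi=0$.

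The resulting element of $\cG_F$ sends one member of $\mathcal A$ into $\mathcal A'$. It sends the member given by \eqref{eq:simple} into $\mathcal A$. So it maps one element of $B$ into $B$ and another out of $B$, which contradicts the invariance of the equivalence relation.
\end{proof}

\section{Spectral laws of equitable core-periphery graphs}\label{sec:cp}
To pass from variables to integer parameters we use the following standard fact. Suppose the branches are series in $1/z$ whose coefficients are polynomials over $\Q$ in parameters $p$. Then, for $p$ outside an algebraic hypersurface, their Galois group over $\C(z)$ equals their Galois group over $\Q(p,z)$. Indeed, the splitting field lies in $\Q(p)((1/z))$, so it is regular over $\Q(p)$. Take a primitive element that is a linear combination of the coordinates of the branches. Its minimal polynomial is absolutely irreducible. By the Bertini--Noether theorem \cite{fried}, it stays irreducible and of the same degree outside a hypersurface.

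\begin{theorem}\label{thm:cp}
Let $\mathbf c$ be any connected equitable ensemble and $n=n(\mathbf c)$. There is a non-zero polynomial $P$ such that, whenever $P(k)\ne0$, the Stieltjes transform of $\mathbf c[k]$ has degree $n$ and Galois group $S_n$ over $\C(z)$.
\begin{itemize}
\item[(a)] If $n\le4$, the spectral density of $\mathbf c[k]$ is expressible by radicals for every $k$.
\item[(b)] If $n\ge5$ and $P(k)\ne0$, it is not expressible by radicals on any interval where it is positive.
\end{itemize}
\end{theorem}
\begin{proof}
Eliminating the leaves gives the equations of $\mathbf c$ at $y_a=z-k_a/z$, as in \cite{barucca}. Since $\Q(k,z)=\Q(z)(y)$, Theorem \ref{thm:sym} shows that the group over $\Q(k,z)$ is $S_n$. Specialize $k$ and apply Lemma \ref{lem:rad}. For (a), use $|O|\le n$.
\end{proof}

The exceptional $k$ have density zero. If no entry of the core equals $1$, a formula in radicals for all peripheries exists exactly when the core has at most two edge types. The same proof, with $y_a=z-b_a$, gives the group $S_n$ for a generic periodic potential on the covering tree of any finite connected simple graph with unit weights.

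We next consider two blocks without added leaves. A \emph{family} of matrices $\mat{c_{cc}}{c_{cp}}{c_{pc}}{c_{pp}}$ is obtained by fixing some entries to $0$ or $1$ and letting the others vary, with $c_{cp},c_{pc}\ne0$.

\begin{theorem}\label{thm:two}
The spectral density of a two-block ensemble is expressible by radicals if a diagonal entry is $0$, or if a diagonal entry and an off-diagonal entry are both $1$. In every family not forced into one of these cases, the members outside an algebraic hypersurface have a Stieltjes transform of degree $n\in\{5,6,8\}$ whose group contains $A_n$. Their density is not expressible by radicals. The core-periphery ensemble $\mat3112$ has group $S_5$.
\end{theorem}
\begin{proof}
In the first two cases $n\le4$. In the remaining families the fixed entries equal $1$ and are all diagonal or all off-diagonal. A generic member has $n=8$, $6$ or $5$ according as zero, one or two entries are fixed. Each row has a varying entry, and the equation $zG_a=L_a$ can be solved rationally for it. By the irreducibility of \eqref{eq:Z}, the group of the family is transitive on $\Omega$.

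For $\mat3112$, equation \eqref{eq:quintic} at $z=1$ reads
\[
36\mu^5-56\mu^4+64\mu^3-42\mu^2+17\mu-5=0.
\]
Modulo $5$ its irreducible factors are $\mu$, $\mu+1$ and $\mu^3-2\mu^2+\mu+2$. Modulo $3$ the reversed polynomial is $2x(x^4+2x^3+x+1)$, and the quartic is irreducible. Modulo $13$ there is no root. So the quintic is irreducible, and by Dedekind's theorem its group contains a $3$-cycle and a $4$-cycle. The group is $S_5$, and so is the group over $\C(z)$.

For $\mat1321$, let $X$ and $Y$ be the cavity variances directed to the core and to the periphery. They determine the branch and satisfy
\[
Y=\frac{z-3X}{(z-2X)(z-3X)-1},\qquad X=\frac{z-2Y}{(z-Y)(z-2Y)-1}.
\]
Eliminating $Y$ gives a quintic, which at $z=2$ is
\[
108X^5-324X^4+378X^3-218X^2+61X-6.
\]
Modulo $5$ this is $(X-2)(X+1)(3X^3-X^2+3X-2)$, and the cubic is irreducible. So this group also contains a $3$-cycle.

Hence both families with $n=5$ have a group containing $A_5$, and every other family under consideration contains one of them. For $n=6$, transitivity gives order at least $360$. For $n=8$, the group is transitive and contains a $5$-cycle. It is therefore primitive, and contains $A_8$ by Jordan's theorem \cite{dixon}. Specialize and apply Lemma \ref{lem:rad}.
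\end{proof}

The solvable case $\mathbf c=\mat rsq0$ allows each peripheral node any number $q$ of links to the core. Let $\mu$ be the cavity variance within the core, $Q=(r-1)\mu^2-z\mu+1$ and $W=s(1-\mu^2)$. Then \eqref{eq:G} becomes
\[
zQ(Q-W)=s\mu(W-qQ),\qquad G_c=\frac{\mu}{1-\mu^2},\qquad G_p=\frac{W-qQ}{zW}.
\]
For $q=1$ this quartic has the factor $zQ+s\mu$, which is the quadratic solved in \cite{barucca}.

Exceptional parameters do occur. For instance, equal row sums give a Kesten--McKay law. Our last result shows that no choice of parameters produces another square-root law on one interval. It is a statement of Borg type; for weighted trees, the absence of gaps alone does not force constant coefficients \cite{gvk}.

\begin{theorem}\label{thm:km}
Suppose that the limiting spectral measure of a connected equitable ensemble has support $[-\varrho,\varrho]$ with $\varrho>0$, and that $g$ is quadratic over $\C(z)$. Then all nodes have the same degree, so the measure is a Kesten--McKay law.
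\end{theorem}
\begin{proof}
Take a finite connected graph of the ensemble and repeatedly delete its leaves. Regard what remains as a pattern with one node per block. Let $d_u\ge2$ be the remaining degree and $D_u\ge d_u$ the original one. The deleted trees replace $z$ by real rational functions $y_u(z)=z+O(1/z)$. These satisfy $\Im y_u/\Im z>0$ off the real axis, and $y_u\le z$ for $z>\varrho$.

By Lemma \ref{lem:rad}, all variances lie in $\C(z,g)$. Denote conjugation in this field by a prime. On the support, apart from finitely many points, it is complex conjugation. Let $\Delta_{uv}$ be the cavity variance at $u$ with $v$ removed, let $N$ be the number of directed edges, and set
\[
\Lambda=\prod_{(u,v)}\Delta_{uv}=\prod_e\frac{\phi_e}{1+\phi_e},\qquad \kappa=\prod_{(u,v)}(d_u-1).
\]
We show that the rational function $\Phi=\kappa\Lambda\Lambda'$ has no poles and equals $1$ at infinity.

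\emph{On the support.} For non-real $z$, the cavity equation gives
\[
|\Im\Delta_{uv}|\ge|\Delta_{uv}|^2\sum_{x\sim u,\ x\ne v}|\Im\Delta_{xu}|.
\]
Apply the arithmetic-geometric mean inequality and multiply over directed edges. The imaginary parts cancel, leaving $\kappa|\Lambda|^2\le1$. So $\Phi$ is bounded on $[-\varrho,\varrho]$.

\emph{On the rest of the real line.} For $z>\varrho$, every positive solution of the cavity equations lies in $[1/z,z]$, because all $d_u\ge2$. The solution $\Delta$ is positive. Since $\varrho$ is a branch point, $\Delta'$ has the same limit there. By continuity $\Delta'$ stays in $[1/z,z]$ for all $z>\varrho$. The case $z<-\varrho$ is symmetric.

Near infinity $\Delta'$ is a branch $S\ne\emptyset$. If some $u$ met both $S$ and an edge $uv\notin S$, we would have $\Delta'_{uv}\sim(1-d_S(u))/z<0$. So $S=E$. For an edge $e=uv$ we then have $\phi_e/(1+\phi_e)\sim z^{-2}$ and $\phi'_e/(1+\phi'_e)\sim z^2/((d_u-1)(d_v-1))$. Hence $\Phi(\infty)=1$.

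\emph{At a non-real point $z_0$.} Here $\Lambda$ is holomorphic and the primed quantities are meromorphic. Suppose some $G'_u$ has a pole, and write the coefficients of the poles of maximal order as $\psi_u^2$. By \eqref{eq:G}, on the nodes with $\psi_u\ne0$ we have $y_u(z_0)\psi_u=\sum_{v\sim u}\pm\psi_v$, with symmetric signs. This is impossible, since all $\Im y_u(z_0)$ have the same strict sign. So $G'$ and $\phi'$ are finite at $z_0$.

The order of $\phi'_e/(1+\phi'_e)$ at $z_0$ is $\pm(\operatorname{ord}G'_u+\operatorname{ord}G'_v)$, with the minus sign when $\phi'_e(z_0)=-1$. If $G'_u(z_0)=0$, then by \eqref{eq:G} exactly one edge at $u$ has $\phi'_e(z_0)=-1$. Thus
\[
\operatorname{ord}\Lambda'=\sum_u(d_u-2)\operatorname{ord}G'_u\ge0.
\]

It follows that $\Phi\equiv1$, so $|\Lambda|=\kappa^{-1/2}$ on the support. Let $\zeta=(z-\sqrt{z^2-\varrho^2})/\varrho$. The function $\Lambda/\zeta^N$ is holomorphic and non-zero off the support, including at infinity, and has constant modulus on the support. Hence $\Lambda=(2\zeta/\varrho)^N$. Compare moduli on the support, and compare expansions at infinity using $\Delta_{uv}=z^{-1}+(D_u-1)z^{-3}+\cdots$. This gives
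\[
\frac1N\sum_{(u,v)}(D_u-1)=\frac{\varrho^2}{4}=\prod_{(u,v)}(d_u-1)^{1/N}.
\]
Equality in the arithmetic-geometric mean inequality forces $D_u=d_u$, with the same value for all $u$.
\end{proof}

\section{Conclusions}\label{sec:con}
One combinatorial number decides whether an equitable core has a spectral density in radicals for all peripheries of leaves: this happens exactly when $n(\mathbf c)\le4$. The general two-block core-periphery ensemble has no such formula, and the obstruction is already present with degrees four and three.

We have not described the exceptional hypersurfaces in Theorems \ref{thm:cp} and \ref{thm:two}. It also remains open to classify the ensembles with a quadratic Stieltjes transform and several bands. There the proof of Theorem \ref{thm:km} does not exclude poles of $\Phi$ inside the gaps.

\end{document}
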